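# A Coreset Framework for Clustering, with a Matching Lower Bound over Every Metric Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A coreset for $(k,z)$-clustering is a small weighted subset of the input that preserves the cost of every set of $k$ centers up to a factor $1\pm\varepsilon$. The framework of Cohen-Addad, Saulpic and Schwiegelshohn [STOC'21] builds one in any metric space from a discretization of the possible centers. That framework and its successors give upper bounds only. Tightness has been established one family of spaces at a time.

We give a framework that comes with a converse. To a metric space $X$ we attach a number $\Phi$, defined by the distances that a *single* center can have to a few tight groups of points. Up to logarithmic factors and a constant rescaling of $\varepsilon$:

- Every input in $X$ has a coreset of size $k\varepsilon^{-2}\Phi$, computable in linear time from a constant-factor approximation.
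- For **every** $X$ and all $k\ge2$, $z\ge1$, the optimal coreset size **equals** $k\varepsilon^{-2}\Phi$ once $O(\log(k/\varepsilon))$ real coordinates are appended to $X$. The lower bound also holds, in bits, for arbitrary summaries.

The known tight Euclidean bounds, upper and lower, follow by a short computation. We also obtain tight bounds for sums of many low-dimensional metrics, independent of the number of summands, and $k$-means coresets of size $\tilde O(k\varepsilon^{-2})$ in minor-free graphs.

## 1 Introduction

Let $(X,d)$ be a metric space, $P\subseteq X$ a finite set of clients with positive weights $w$, and $z\ge1$. In $(k,z)$-clustering, a set $S$ of at most $k$ centers has cost
$$\mathrm{cost}(P,S)=\sum_{x\in P}w(x)\,d(x,S)^z .$$
The cases $z=1$ and $z=2$ are $k$-median and $k$-means. An *$\varepsilon$-coreset* is a reweighted subset of $P$ whose cost is $(1\pm\varepsilon)\,\mathrm{cost}(P,S)$ for every $S$.

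Cohen-Addad, Saulpic and Schwiegelshohn [CSS21] reduced the construction of coresets to a discretization problem. Their main theorem turns an *approximate centroid set* $\mathbb C$ into a coreset of size
$$2^{O(z\log z)}\,\varepsilon^{-\max(2,z)}\log^4(1/\varepsilon)\,\big(k\log|\mathbb C|+\log\log(1/\varepsilon)+\log(1/\pi)\big),\tag{1}$$
where $\pi$ is the failure probability.

This bound is often not the right one. In Euclidean space the optimal size is $\tilde\Theta(k\varepsilon^{-2}\min(\varepsilon^{-z},k^{z/(z+2)}))$ [CLSS22, CLSSS22, HLW24, HHLX26]. For $z\geq 2$ and doubling dimension $D\gtrsim\log(1/\varepsilon)$ it is $\tilde\Theta(kD\min(\varepsilon^{-z},k^{1-2/z}\varepsilon^{-2}))$ [HHLX26]. Each result needed its own analysis and its own hard instance, and neither predicts the answer in the next space.

**Question.** *Which property of a metric space determines the size of its coresets? Is there one framework whose bound is right space by space?*

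We answer both questions, up to logarithmic factors and logarithmically many extra coordinates.

### 1.1 Our Results

Constants depend on $z$ unless that dependence is displayed. The notations $\tilde O(F)$ and $\tilde\Omega(F)$ hide powers of $\log(Fk/\varepsilon)$. We replace $\log|\mathbb C|$ by a refinement of the fat-shattering dimension.

**Definition 1.** A set $B\subseteq X$ *shatters* a finite set $Q$ *with gap* $\delta$ if there are thresholds $(\theta_x)_{x\in Q}$ such that, for every $A\subseteq Q$, some $c\in B$ satisfies
$$d(x,c)\le\theta_x\ \ (x\in A),\qquad d(x,c)\ge\theta_x+\delta\ \ (x\in Q\setminus A).$$
For $P\subseteq X$, the *local dimension* $\dim_P(s,t,\gamma)$ is the supremum of $|Q|$ over all closed balls $B$ of $X$, of any radius $D>0$, and all $Q\subseteq P\cap B$ such that

- $B$ shatters $Q$ with gap $\gamma D$, and
- $Q$ is a union of at most $s$ sets of diameter at most $D/t$.

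Call $(t,\gamma)$ *admissible* if $1\le t\le k^{1/z}$ and $\varepsilon\le\gamma\le1/t$. Define
$$\Phi_P(k,\varepsilon)=\sup_{(t,\gamma)\text{ admissible}}\ t^z\gamma^2\,\big(1+\dim_P(k/t^z,\,t,\,\gamma)\big).$$

Clearly $1\le\Phi_P\le\Phi_X$.

**Theorem 1.** *Let $P$ be a weighted set of $n$ clients in a metric space, $\mathcal A$ a constant-factor approximation, $0<\varepsilon\le1/3$ and $\Phi\ge\Phi_P(k,\varepsilon)$. Given $\Phi$ and the assignment of $P$ to $\mathcal A$, an algorithm running in time $O(n)$ returns, with probability at least $1-\pi$, an $O(\varepsilon)$-coreset with positive weights and size*
$$O\Big(\Phi\,\varepsilon^{-2}\log^4(1/\varepsilon)\,\big(k\log^3(k\Phi/\varepsilon)+\log(1/\pi)\big)\Big).$$

For the converse, give $X\times\mathbb R^L$ the distance $d(x,x')+\|y-y'\|_1$.

**Theorem 2.** *There is $c=c(z)>0$ such that the following holds. Let $X$ be any metric space, $P\subseteq X$ nonempty, $k\ge2$, $0<\varepsilon\le1/3$ and $\Phi=\Phi_P(k,\varepsilon)$. For some $L=O(\log(k/\varepsilon))$ there is a finite unweighted set $P'\subseteq P\times\mathbb R^L$ with*
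$$|P'|=\Omega\big(k\varepsilon^{-2}\Phi/\log^6(\Phi/\varepsilon)\big)$$
*(arbitrarily large if $\Phi=\infty$) such that:*

- *every $c\varepsilon$-coreset of $P'$, even with negative weights, keeps at least $\frac34|P'|$ points;*
- *every encoding of the subsets of $P'$ from which all costs can be recovered within $1\pm c\varepsilon$ uses $\Omega(|P'|)$ bits.*

The extra coordinates change $\Phi$ only by logarithmic factors, so the two theorems meet.

**Corollary 3.** *There is $C=C(z)$ such that, for every metric space $X$, every $k\ge2$ and every $\varepsilon\le1/(3C)$, the worst-case optimal size $N$ of an $\varepsilon$-coreset in $X\times\mathbb R^{\lceil C\log(k/\varepsilon)\rceil}$ satisfies*
$$\tilde\Omega\big(k\varepsilon^{-2}\,\Phi_X(k,C\varepsilon)\big)\ \le\ N\ \le\ \tilde O\big(k\varepsilon^{-2}\,\Phi_X(k,\varepsilon/C)\big).$$

We do not claim the lower bound in $X$ itself, where it can fail: $k$-median on the line has coresets of size $O(k/\varepsilon)$ [HK07]. But for any class of spaces closed under appending real coordinates, Corollary 3 reduces the optimal coreset size to a question about one center.

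We derive two new concrete bounds in Section 7.

- **Sums of many metrics.** Suppose the distance is a sum of any number of metrics, each of pseudo-dimension at most $V$. Examples are records whose attributes come from arbitrary $2^V$-point metrics, and synchronized trajectories in a planar road network. The optimal coreset size is
$$\tilde\Theta\Big(kV\varepsilon^{-2}\Big[\min\big(\varepsilon^{-1},(k/V)^{\frac1{z+2}}\big)^{z}+\min\big(\varepsilon^{-1},k^{\frac1z}\big)^{z-1}\Big]\Big).\tag{2}$$
The bounds for finite metrics grow linearly with the number of summands. We know of no earlier bound independent of that number, except where a reduction to Euclidean space exists, as for $\ell_1$ [HV20].

- **$K_h$-minor-free graphs.** Size $\tilde O\big(kh\varepsilon^{-2}\min(\varepsilon^{-1},k^{1/z})^{\max(z-2,0)}\big)$ suffices. The previous bound is $\tilde O(kh\varepsilon^{-2}\min(\varepsilon^{1-z},k))$ [CDRSS25]. For $k$-means, $\varepsilon^{-3}$ becomes $\varepsilon^{-2}$.

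Nothing is lost when only a centroid set is available. Under the hypothesis of [CSS21], the same algorithm improves (1) to
$$2^{O(z)}\,\varepsilon^{-2}\min(z/\varepsilon,k^{1/z})^{\max(z-2,0)}\,\big(k\log|\mathbb C|+\log(1/\pi)\big).\tag{3}$$
This secondary result extends bounds of [PSSW26] for finite metrics and of [HHLX26] for doubling metrics.

### 1.2 Overview of Our Techniques

**Where $\Phi$ comes from.** Suppose a solution serves a cluster of $\mathcal A$ from $t$ times its radius. The cost of the cluster grows by a factor $t^z$, so a solution of bounded cost does this to about $k/t^z$ clusters at most. Changing distances on these clusters by a relative amount $\gamma$ contributes sampling variance $t^z\gamma^2$. One center can make about $\dim_P(k/t^z,t,\gamma)$ such changes independently.

**The upper bound.** We decompose the cost vector of a solution according to $t$ and $\gamma$. The radii of the clusters may span many scales. A center, however, must be described at only $O(\log(1/\gamma))$ of them: at smaller scales it serves nobody, and at larger scales a nearby client can stand in for it.

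**The lower bound.** We turn an arbitrary shattered set into a hard instance. Shattering gives only inequalities, so centers meant for different clients could interfere with each other. We pass to a subset on which the *low* distances are almost exactly prescribed, and add a default center that hides the uncontrolled *high* distances. The extra coordinates then multiply the shattered set by $t^z$ distant blocks, $k/2$ labels, and about $(\gamma/\varepsilon)^2$ binary tags. A signed combination of four solutions detects any reweighting.

### 1.3 Roadmap

Section 2 discusses earlier techniques and Section 3 gives the definitions. Section 4 presents the algorithm and derives Theorem 1 from a decomposition lemma, which is proved in Section 5. Section 6 proves Theorem 2 and Corollary 3. Applications are in Sections 7 and 8, and Appendix A proves (3).

## 2 Related Work

**Sampling.** Uniform sampling from rings is due to Chen [Che09]. Allocating samples to rings in proportion to their cost appears in [HLLW25, PSSW26]. The latter uses Hoeffding's inequality to obtain size $O(k\varepsilon^{-2}\log|X|)$ for $z\in\{1,2\}$. Our algorithm is this one, with the outermost points sampled by cost as in [CSS21]. Our contribution is its analysis.

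**General frameworks.** Chaining analyses that start from nets for $k$-tuples of centers are given in [CLSS22, HLW24, MRSS26]. Classifying clusters by their distance to the solution, and exploiting how few can be far, comes from [CLSSS22, HLW24]. Arguments limiting the interaction between scales appear in [CDRSS25, HHLX26]. We use all these ideas. None of these frameworks has a converse for a given space.

**Lower bounds.** Distant blocks with one center per label are due to Huang, Li and Wu [HLW24]. Hu, Huang, Li and Xu [HHLX26] added four-wise independent signs, realized as parities of inner products, and subtracted the errors of different solutions. A default center is used in [HLW26]. These constructions are Euclidean or use a purpose-built metric. We make them work on top of an arbitrary metric space, using a variant of the counting argument of Alon, Ben-David, Cesa-Bianchi and Haussler [ABCH97].

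## 3 Preliminaries

### 3.1 Problem Definitions

A *solution* is a nonempty set of at most $k$ points of $X$, and $\mathrm{cost}(x,S)=d(x,S)^z$. We use Hoeffding's inequality, the Sauer–Shelah lemma, and the Gilbert–Varshamov bound: $\{0,1\}^N$ contains $2^{\Omega(N)}$ words that pairwise differ in at least $N/4$ positions.

### 3.2 From Local Dimension to Centroid Sets

**Lemma 4.** *Let $Q$ be a set of at most $n$ points in a ball $B$ of radius $D$. Let $0<\eta\le1$ and $\delta\ge\eta$. Let $F\subseteq B$ be nonempty, and suppose any two of its members differ by at least $\delta D$ in their distance to some point of $Q$. Then there are $Q'\subseteq Q$ with $|Q'|=\Omega(\log|F|/\log^2(2n/\eta))$, numbers $\theta_x\in[0,2D]$, and centers $c_A\in F$ for $A\subseteq Q'$, such that*
$$\theta_x\le d(x,c_A)\le\theta_x+\eta D\ \ (x\in A),\qquad d(x,c_A)\ge\theta_x+(\delta-\eta)D\ \ (x\in Q'\setminus A).$$

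*Proof.* Give $c$ the value $\lfloor d(x,c)/(\eta D)\rfloor$ at $x$. A *triple* $(x,\lambda^-,\lambda^+)$ consists of a point of $Q$ and two values with $\lambda^+-\lambda^->\delta/\eta-1$. There are at most $U=n(2/\eta+1)^2$ triples, and any two members of $F$ take the two values of some triple. In particular $F$ is finite.

A *cube* is a set of triples with distinct points. It is *realized* by $F$ if every choice of one value from each triple is taken by some member of $F$. Let $N(F)$ count the realized cubes, including the empty one. We show by induction that $N(F)\ge|F|^{1/\log_2(3U)}$. This is clear for $|F|=1$.

Otherwise form at least $|F|/3$ disjoint pairs. At least $|F|/(3U)$ of them share a triple $(x,\lambda^-,\lambda^+)$. Let $F^-$ and $F^+$ be their members with values $\lambda^-$ and $\lambda^+$ at $x$. A cube realized by $F^-$ or $F^+$ avoids $x$ and is realized by $F$. If both realize it, then $F$ also realizes its extension by the triple. Hence
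$$N(F)\ge N(F^-)+N(F^+)\ge2\,(|F|/3U)^{1/\log_2(3U)}=|F|^{1/\log_2(3U)}.$$

If the largest realized cube has $h$ triples, then $N(F)\le(U+1)^h$. Take for $Q'$ the points of that cube, and set $\theta_x=\lambda^-\eta D$. ∎

**Lemma 5.** *Let $B$ be a ball of radius $D$ and $0<\gamma\le1$. Let $Q\subseteq P\cap B$ have at most $n$ points and be a union of at most $s$ sets of diameter at most $D/t$. There is a set $F$ with*
$$\log|F|=O\big(\dim_P(s,t,\gamma)\log^2(2n/\gamma)\big)$$
*such that every $c\in B$ has a $\tilde c\in F$ with $|d(x,c)-d(x,\tilde c)|\le3\gamma D$ for all $x\in Q$.*

*Proof.* Take $F$ maximal subject to the hypothesis of Lemma 4, with $\delta=3\gamma$ and $\eta=\gamma$. Maximality gives the approximation. The set $Q'$ of Lemma 4 is shattered with gap $\gamma D$, so $|Q'|\le\dim_P(s,t,\gamma)$. ∎

### 3.3 Partitioning an Instance into Rings: Definitions

If $\mathrm{cost}(P,\mathcal A)=0$ then $|P|\le k$ and we are done. Otherwise scale the weights so that $\mathrm{cost}(P,\mathcal A)=1$. Let $C_i$ be the nonempty clusters of $\mathcal A$, with centers $a_i$ and weights $n_i$. Put $\Delta_i=(kn_i)^{-1/z}$.

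- A client $x\in C_i$ is *outer* if $\mathrm{cost}(x,\mathcal A)>1/(\varepsilon n_i)$. We then set $r_x=d(x,\mathcal A)$. The outer clients of all clusters form $P_{\rm out}$.
- The *inner ring* of $C_i$ consists of its clients within distance $\rho=\varepsilon\Delta_i/z$ of $a_i$.
- The other clients of $C_i$ are split into *main rings* $\{\rho^z/2<\mathrm{cost}(x,\mathcal A)\le\rho^z\}$, where $\rho^z=2^j(\varepsilon\Delta_i/z)^z$ and $j\ge1$.
- For a ring $R\subseteq C_i$ with radius $\rho=\rho_R$, set $r_R=\max(\rho_R,\Delta_i)$, and $r_x=r_R$ for $x\in R$.

There are $O(k\log k+kz\log(z/\varepsilon))$ nonempty rings. Since $r_R^z\le\Delta_i^z+2\,\mathrm{cost}(x,\mathcal A)$ for $x\in R$,
$$\sum_Rw(R)\,r_R^z+\mathrm{cost}(P_{\rm out},\mathcal A)\le3.\tag{4}$$

For a solution $S$, write $W=W_S=1+\mathrm{cost}(P,S)$ and $u_i=d(a_i,S)$. For $x\in C_i$, let $D_x$ be the least integer power of two that is at least $u_i+r_x$. Then $d(x,S)\le D_x$, and $D_x$ has a common value $D_R$ on each ring.

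**Fact 6.** *For every solution:*

1. $\sum_in_iu_i^z\le2^{z-1}W$ *and* $\sum_Rw(R)D_R^z\le8^zW$.
2. $D_x\le6(kW)^{1/z}r_x$ *for every client $x$.*
3. *If $x\in C_i$ is outer, then* $u_i^z\le2^{z-1}\varepsilon Wr_x^z$ *and* $D_x\le6W^{1/z}r_x$.

*Proof.* Sum $u_i^z\le2^{z-1}(\mathrm{cost}(x,\mathcal A)+\mathrm{cost}(x,S))$ over the clients, with weights. The second bound follows from $D_x\le2(u_i+r_x)$ and (4). For items 2 and 3, use $u_i^z\le2^{z-1}W/n_i$ together with $1/n_i\le kr_x^z$ and $1/n_i\le\varepsilon r_x^z$ respectively. ∎

## 4 The Coreset Construction Algorithm, and Proof of Theorem 1

### 4.1 The algorithm

**Input:** $P$, $\mathcal A$, $\varepsilon$, and an integer budget $m$.

1. Partition $P$ into rings and outer clients.
2. **Sampling from the rings.** From each ring $R$, draw $m_R=\lceil m\,w(R)r_R^z\rceil$ clients independently, proportionally to $w$. Each draw gets weight $w(R)/m_R$.
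3. **Sampling from the outer clients.** If $P_{\rm out}\neq\emptyset$, draw $m$ of its clients independently, proportionally to $w(x)r_x^z$. A draw of $x$ gets weight $\mathrm{cost}(P_{\rm out},\mathcal A)/(mr_x^z)$.

**Output:** the weighted set $\Omega$ of all draws.

By (4), the number of draws is $M\le4m+O(k\log k+kz\log(z/\varepsilon))$. If this bound exceeds $n$, we return $P$. Otherwise bucketing and alias tables give running time $O(n)$.

Let $\xi_j$ be the draws and $\omega_j$ their weights. For a function $f$ on the clients, let
$$\mathrm{Err}(f)=\sum_j\omega_jf(\xi_j)-\sum_{x\in P}w(x)f(x).$$
This has mean zero. Given an independent copy $(\xi'_j,\omega'_j)$ of the sample and independent uniform signs $\sigma_j$, let
$$\mathrm{Err}'(f)=\sum_j\sigma_j\big(\omega_jf(\xi_j)-\omega'_jf(\xi'_j)\big).$$
Write $\mathrm{osc}_Rf=\max_Rf-\min_Rf$ and $|f|_{\rm out}=\max_{x\in P_{\rm out}}|f(x)|/r_x^z$. Both are taken over the domain of $f$, and are $0$ over an empty set. Define
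$$[f]=\sum_Rw(R)\,\mathrm{osc}_Rf+2|f|_{\rm out},\qquad\|f\|^2=\sum_R\frac{w(R)(\mathrm{osc}_Rf)^2}{r_R^z}+4|f|_{\rm out}^2.$$

**Lemma 7.** *Always $|\mathrm{Err}(f)|\le[f]$. For fixed $f$ and $\lambda>0$,*
$$\Pr\big[|\mathrm{Err}(f)|>\|f\|\sqrt{2\lambda/m}\big]\le2e^{-\lambda}.$$
*Conditionally on both samples, the same two bounds hold for $\mathrm{Err}'(f)$, and $f$ need only be defined on the sampled clients.*

*Proof.* The term $\omega_jf(\xi_j)$ ranges over an interval of length at most $w(R)\,\mathrm{osc}_Rf/m_R$ for a draw from $R$, and at most $2|f|_{\rm out}/m$ for an outer draw. These lengths sum to at most $[f]$, and their squares sum to at most $\|f\|^2/m$. They also bound the coefficients of the $\sigma_j$. Apply Hoeffding's inequality. ∎

The geometry enters through the next lemma. A *dyadic pair* is an admissible pair $(t,\gamma)$ of powers of two. There are $J=O(\log^2(1/\varepsilon))$ of them.

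**Lemma 8.** *Let $\hat P\subseteq P$ have at most $N$ points. For every dyadic pair there is a set $\mathcal G_{t,\gamma}$ of functions on $\hat P$, with*
$$\log|\mathcal G_{t,\gamma}|=O\big(k\,(1+\dim_P(k/t^z,t,\gamma))\log^3(N/\varepsilon)\big),$$
*such that for every solution $S$ we can write $\mathrm{cost}(\cdot,S)=\phi+\sum_{t,\gamma}g_{t,\gamma}$ on $\hat P$, where*
$$g_{t,\gamma}\in\mathcal G_{t,\gamma},\qquad\|g_{t,\gamma}\|^2=O(t^z\gamma^2W_S^2),\qquad[\phi]=O(\varepsilon W_S).$$

### 4.2 Proof of Theorem 1

Let $m$ be a large constant times the size in the theorem. Then $M=O(m)$, and
$$m\ge\Phi\varepsilon^{-2}J^2\big(k\log^3(2M/\varepsilon)+\ln(1/\pi)\big).\tag{5}$$
To check (5), note that $k\log^3(2+y)=O(k\log^3(2k)+y)$ for $y=\ln(1/\pi)$, by considering $y\le k^2$ and $y>k^2$ separately.

Let $Z=\sup_S|\mathrm{Err}(\mathrm{cost}(\cdot,S))|/W_S$, and define $Z'$ likewise with $\mathrm{Err}'$. By Jensen's inequality, and since $\xi_j$ and $\xi_j'$ are exchangeable, $\mathbb E\psi(Z)\le\mathbb E\psi(Z')$ for every convex nondecreasing $\psi$.

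Condition on both samples, and apply Lemma 8 to their union, with $N=2M$. Fix $v\ge0$. Apply Lemma 7 to every member of every $\mathcal G_{t,\gamma}$, with $\lambda=\ln(2J|\mathcal G_{t,\gamma}|/\pi)+v^2$. All these bounds hold except with probability $\pi e^{-v^2}$. By the definition of $\Phi$,
$$t^z\gamma^2\lambda=O\big(\Phi\,(k\log^3(2M/\varepsilon)+\ln(1/\pi)+v^2)\big).$$
So on this event (5) gives $|\mathrm{Err}'(g_{t,\gamma})|=O((1+v)\varepsilon W_S/J)$, simultaneously for all solutions and all dyadic pairs. Moreover $|\mathrm{Err}'(\phi)|\le[\phi]=O(\varepsilon W_S)$.

Hence there is $a=O(\varepsilon)$ with $\Pr[Z'>a(1+v)]\le\pi e^{-v^2}$ for all $v\ge0$. Therefore
$$\Pr[Z>2a]\le\frac{\mathbb E(Z-a)_+}{a}\le\frac{\mathbb E(Z'-a)_+}{a}\le\pi\int_0^\infty e^{-v^2}dv\le\pi.$$
Finally $W_S=O(\mathrm{cost}(P,S))$, because $\mathcal A$ is a constant-factor approximation. ∎

## 5 Decomposing a Solution: Proof of Lemma 8

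All clients in this section belong to $\hat P$.

### 5.1 Types and Patterns

Fix a solution $S$. Call $x\in C_i$ *huge* if $u_i>r_x/\varepsilon$. The *type* of any other $x\in C_i$ is the largest power of two $t\ge2$ with $u_i\ge2tW^{1/z}r_x$, or $1$ if there is none. Let $P_t$ be the set of clients of type $t$. All clients of a ring are classified alike. By Fact 6, an outer client is huge or of type $1$.

For $x\in P_t\cap C_i$ we have $u_i<4tW^{1/z}r_x$, and hence
$$t\,r_x\le D_x\le10\,tW^{1/z}r_x.\tag{6}$$

The set $P_t$ meets at most $k/t^z$ clusters. This is trivial for $t=1$. For $t\ge2$, each such cluster has $n_iu_i^z\ge(2t)^zW/k$, and Fact 6 applies. Thus $P_t\ne\emptyset$ implies $t\le k^{1/z}$. It also implies $t\le1/\varepsilon$, since clients of $P_t$ are not huge.

The *pattern* of type $t$ is the set $P_t$ together with the values $(D_x)_{x\in P_t}$.

**Fact 9.** *As $S$ varies, at most $(N/\varepsilon)^{O(k)}$ patterns of type $t$ occur.*

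*Proof.* The set $P_t\cap C_i$ is cut out by an interval of values of $r_x$, so there are at most $N^2+1$ choices for it. On this set each $D_x$ is a nondecreasing function of $u_i$, and is a power of two in $[r_x,4r_x/\varepsilon]$. So the vector of these values has $O(N\log(1/\varepsilon))$ possibilities. Multiply over the clusters. ∎

### 5.2 Describing One Center at All Scales

**Lemma 10.** *Fix a dyadic pair $(t,\gamma)$ and a pattern of type $t$ that occurs. There is a set $\mathcal V$ of functions $v$ on $P_t$ with $0\le v(x)\le D_x$ and*
$$\log|\mathcal V|=O\big((1+\dim_P(k/t^z,t,\gamma))\log^3(N/\varepsilon)\big),$$
*such that every $c\in X$ has a $v_c\in\mathcal V$ with $|v_c(x)-\min(d(x,c),D_x)|\le6\gamma D_x$ on $P_t$.*

*Proof.* If $d(x,c)>D_x$ for all $x\in P_t$, take $v_c(x)=D_x$. Otherwise choose $o\in P_t$ with $d(o,c)\le D_o$ and $D_o$ as small as possible. We define $v_c(x)$ according to the scale $D_x$.

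- **$D_x<D_o$.** Here $d(x,c)>D_x$ by the choice of $o$. Set $v_c(x)=D_x$.
- **$D_x\ge D_o/\gamma$.** Set $v_c(x)=\min(d(x,o),D_x)$. The error is at most $d(o,c)\le\gamma D_x$.
- **$D_x=D\in[D_o,D_o/\gamma)$.** Let $B$ be the ball of radius $2D$ around $o$, which contains $c$. If $x\notin B$ then $d(x,c)>D$, and we set $v_c(x)=D$. The clients of $P_t$ of scale $D$ in $B$ lie in at most $k/t^z$ clusters. By (6), those of one cluster form a set of diameter at most $2D/t$. Lemma 5 gives a center $\tilde c$ whose distances to them are correct up to $6\gamma D$. Set $v_c(x)=\min(d(x,\tilde c),D)$.

The function $v_c$ is determined by $o$ and by one center $\tilde c$ for each of $\log_2(1/\gamma)$ scales. Given $o$ and the scale, Lemma 5 bounds the number of choices for $\tilde c$. ∎

### 5.3 Combining Them All

Let $f_{t,\gamma}=(\min_{c\in S}v_c)^z$ on $P_t$, and $f_{t,\gamma}=0$ elsewhere. Since $d(x,S)\le D_x$,
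$$|f_{t,\gamma}(x)-\mathrm{cost}(x,S)|\le6z\gamma D_x^z\qquad(x\in P_t).\tag{7}$$
Set $g_{t,1/t}=f_{t,1/t}$, and $g_{t,\gamma}=f_{t,\gamma}-f_{t,2\gamma}$ for $\gamma<1/t$. Let $\mathcal G_{t,\gamma}$ collect these functions over all $S$. Fact 9 and Lemma 10 give the required bound on its size, because the local dimension is nonincreasing in $\gamma$.

**The norms.** On any ring, the triangle inequality gives
$$\mathrm{osc}_R\,\mathrm{cost}(\cdot,S)\le2z\,r_RD_R^{z-1}.\tag{8}$$
For a ring of type $t$ we get $\mathrm{osc}_R\,g_{t,\gamma}=O(\gamma D_R^z)$. This follows from (7) if $\gamma<1/t$, and from (6), (7) and (8) if $\gamma=1/t$. For an outer client of type $1$, we have $|g_{1,\gamma}(x)|=O(\gamma D_x^z)=O(\gamma Wr_x^z)$. By (6) and Fact 6,
$$\|g_{t,\gamma}\|^2=O\Big(\gamma^2\sum_{R\text{ of type }t}w(R)D_R^z\,\frac{D_R^z}{r_R^z}+\gamma^2W^2\Big)=O(t^z\gamma^2W^2).$$

**The remainder.** The smallest dyadic $\gamma$ is less than $2\varepsilon$. So by (7), the remainder $\phi=\mathrm{cost}(\cdot,S)-\sum g_{t,\gamma}$ satisfies $|\phi(x)|=O(\varepsilon D_x^z)$ at every client that is not huge.

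At huge clients $\phi=\mathrm{cost}(\cdot,S)$. On a huge ring, (8) gives $\mathrm{osc}_R\,\phi\le2z\varepsilon D_R^z$. At a huge outer client, $\phi(x)\le(2u_i)^z=O(\varepsilon Wr_x^z)$. Fact 6 now gives $[\phi]=O(\varepsilon W)$. ∎

## 6 A Hard Instance over Every Space: Proof of Theorem 2

The case $p=1$ of the next lemma gives Theorem 2. The case $p=2$ is used in Section 8.

**Lemma 11.** *There are $c_0\in(0,1/2]$ and $c_1>0$, depending only on $z$, such that the following holds. Let $p\in\{1,2\}$, $k\ge2$ and $\varepsilon\le1/3$, and let $(t,\gamma)$ be admissible. Let a nonempty finite $Q\subseteq X$ be a union of at most $k/t^z$ sets of diameter at most $1/t$. Suppose there are $\theta_x\in[0,2]$ and, for each nonempty $A\subseteq Q$, a center $c_A$ with*
$$\theta_x\le d(x,c_A)^p\le\theta_x+c_0\varepsilon\ \ (x\in A),\qquad d(x,c_A)^p\ge\theta_x+\gamma/2\ \ (x\in Q\setminus A).$$
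*Give $X\times\mathbb R^L$ the distance $(d^p+\|\cdot\|_p^p)^{1/p}$. For some $L=O(\log(k/\varepsilon))$ there is $P'\subseteq Q\times\mathbb R^L$ with*
$$|P'|=\Omega\big(k\varepsilon^{-2}\,t^z\gamma^2\,|Q|/\log^4(1/\varepsilon)\big),$$
*such that every $y\in\mathbb R^{P'}$ with $\|y\|_1\ge|P'|/4$ has a solution $S$ with*
$$\Big|\sum_{q\in P'}y_q\,\mathrm{cost}(q,S)\Big|>c_1\varepsilon\,\mathrm{cost}(P',S).$$

### 6.1 Construction of the Instance

Put
$$g=\lfloor k/2\rfloor,\qquad b=\lceil t^z/4\rceil,\qquad\mu=\Big\lceil\frac{(\gamma/\varepsilon)^2}{\log_2^4(2\gamma/\varepsilon)}\Big\rceil,\qquad L_1=\lfloor3\log_2\mu\rfloor+1.$$
Then $L_1^2\sqrt\mu=O(\gamma/\varepsilon)$. Let $\rho=\gamma/6$ and $\beta=1+\rho^p-(1-\rho)^p$, so that $\gamma/6\le\beta\le\gamma/2$.

Choose *labels* $\kappa_1,\dots,\kappa_g\in\{0,1\}^{L_0}$, with $L_0=O(\log k)$, that pairwise differ in at least $L_0/4$ positions. Choose *tags* $v_1,\dots,v_\mu\in\{0,1\}^{L_1}$ such that any four or fewer are linearly independent over $\mathbb F_2$. A greedy choice works because $2^{L_1}>\mu^3$.

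For $u,v\in\{0,1\}^{L_1}$ define
$$\alpha(j,u)=\Big(\frac{(\kappa_j,\mathbf 1-\kappa_j)}{L_0^{1/p}},\ \frac{(u,\mathbf 1-u,\mathbf 0)}{(8L_1)^{1/p}}\Big),\qquad\alpha'(j,v)=\rho\,\Big(\frac{(\kappa_j,\mathbf 1-\kappa_j)}{L_0^{1/p}},\ \frac{(v,\mathbf 0,\mathbf 1-v)}{(8L_1)^{1/p}}\Big).$$
Then $\|\alpha'(j,v)\|_p^p=\frac98\rho^p$. Let $\mathrm{agr}(j,j')$ be the fraction of positions where $\kappa_j$ and $\kappa_{j'}$ agree. Counting common ones gives
$$\|\alpha(j',u)-\alpha'(j,v)\|_p^p=\tfrac98(1+\rho^p)-\beta\Big(\mathrm{agr}(j,j')+\frac{\langle u,v\rangle}{8L_1}\Big).\tag{9}$$
For $-1\le\ell\le L_1$, let
$$E_\ell=\tfrac98(1+\rho^p)-\beta-\frac{\beta\ell}{8L_1}\ \in\ [1/2,2].$$
The quantity (9) equals $E_{\langle u,v\rangle}$ if $j'=j$, and is at least $E_{-1}$ if $j'\ne j$. Also $E_{-1}-E_{L_1}\le\beta/4\le\gamma/2$.

The instance $P'$ consists of $b$ *blocks*. Block $a\in[b]$ contains the $n_0=|Q|g\mu$ clients
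$$\big(x,\ 10a,\ 0,\ \alpha'(j,v_i)\big),\qquad x\in Q,\ j\in[g],\ i\in[\mu].$$
The size of $P'$ and the number of coordinates are as claimed.

### 6.2 Detecting a Reweighting

Let $\|y\|_1\ge|P'|/4$. Fix a block $a$ on which $y$ has $\ell_1$-norm $Y\ge n_0/4$, and index its clients by $(x,j,i)$.

**Choosing a test.** For uniform $u\in\{0,1\}^{L_1}$, the signs $(-1)^{\langle u,v_i\rangle}$ are four-wise independent. A linear combination $\Xi$ of them has $\mathbb E\Xi^4\le3(\mathbb E\Xi^2)^2$. By Hölder's inequality, $\mathbb E|\Xi|\ge(\mathbb E\Xi^2/3)^{1/2}$. So for some $u$,
$$\sum_{x,j}\Big|\sum_iy_{xji}(-1)^{\langle u,v_i\rangle}\Big|\ge\frac{Y}{\sqrt{3\mu}}.$$
For $0\le\ell\le L_1$ we have $(-1)^\ell=\mathbf 1[\ell\ge0]+2\sum_{e=1}^{L_1}(-1)^e\,\mathbf 1[\ell\ge e]$. Hence for some $e\in\{0,\dots,L_1\}$, the sums
$$Y_{xj}=\sum_{i:\langle u,v_i\rangle\ge e}y_{xji}$$
satisfy $\sum_{x,j}|Y_{xj}|\ge Y/(6L_1\sqrt\mu)$. Replacing $y$ by $-y$ if necessary, the sets $A_j=\{x:Y_{xj}>0\}$ satisfy
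$$\sum_j\sum_{x\in A_j}Y_{xj}\ge\frac{Y}{12L_1\sqrt\mu}.\tag{10}$$

**Four solutions.** For $\ell\in\{e-1,e\}$, let $S_\ell^0$ consist of

- in each block other than $a$, one fixed client above each of the sets that make up $Q$, and
- the default center $\big(c_Q,\ 10a,\ (E_\ell-\frac98\rho^p)^{1/p},\ \mathbf 0\big)$.

Obtain $S_\ell$ from $S_\ell^0$ by adding $(c_{A_j},10a,0,\alpha(j,u))$ for each $j$ with $A_j\neq\emptyset$.

These are solutions. If $b=1$ they have at most $g+1\le k$ centers. If $b>1$, then $k>4$ and they have at most $k/2+1+k/4\le k$ centers.

A client outside block $a$ is within $2/t$ of a center of its block. A client of block $a$ is within $5$ of the default center. So no client is served from another block, and clients outside block $a$ have the same cost in all four solutions. Each solution costs at most $n_0(5^z+(b-1)(2/t)^z)=O(n_0)$.

**Costs in block $a$.** Consider the client $(x,j,i)$. The $p$-th power of its distance to a center is

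- $\theta_x+E_\ell$, up to $c_0\varepsilon$, for the default center;
- $\theta_x+E_{\langle u,v_i\rangle}$, up to $c_0\varepsilon$, for the center of label $j$ when $x\in A_j$;
- at least $\theta_x+E_{-1}$ for the center of label $j$ when $x\notin A_j$, and for the center of any other label.

Let $\zeta_x=(\theta_x+E_{e-1})^{z/p}-(\theta_x+E_e)^{z/p}$, which is $\Omega(\gamma/L_1)$. Since $E_\ell$ decreases in $\ell$, the function
$$G=\mathrm{cost}(\cdot,S^0_{e-1})-\mathrm{cost}(\cdot,S^0_e)-\mathrm{cost}(\cdot,S_{e-1})+\mathrm{cost}(\cdot,S_e)$$
satisfies
$$G(x,j,i)=\zeta_x\cdot\mathbf 1\big[x\in A_j,\ \langle u,v_i\rangle\ge e\big]\pm O(c_0\varepsilon),$$
and it vanishes outside block $a$. By (10), if $c_0$ is small enough,
$$\sum_qy_qG(q)\ge\Omega\Big(\frac{\gamma Y}{L_1^2\sqrt\mu}\Big)-O(c_0\varepsilon Y)=\Omega(\varepsilon n_0).$$
One of the four solutions accounts for at least a quarter of this sum, and its cost is $O(n_0)$. This proves Lemma 11. ∎

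### 6.3 Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* Choose an admissible pair whose term in the definition of $\Phi$ is at least $\Phi/2$, and let $h=\dim_P(k/t^z,t,\gamma)$. Then $1+h\le\Phi/\varepsilon^2$. (If $\Phi=\infty$, take instead an admissible pair with a shattered set of arbitrarily large size $h$.)

If $h=0$, take $Q=\{x\}$ for any $x\in P$, with $c_Q=x$ and $\theta_x=0$. Otherwise take a shattered set of size $h$, and choose the unit of length so that its ball has radius $1$. Apply Lemma 4 to the $2^h$ shattering centers, with $\delta=\gamma$ and $\eta=c_0\varepsilon$.

In both cases we get a set $Q$ that satisfies the hypothesis of Lemma 11 for $p=1$, with $|Q|=\Omega((1+h)/\log^2(\Phi/\varepsilon))$. The resulting $P'$ has the stated size. Let $c=c_1/2$.

If a weight vector $w'$ vanishes on a quarter of $P'$, then Lemma 11 applied to $y=w'-\mathbf 1$ shows that it is not a $c\varepsilon$-coreset.

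For the second claim, take $2^{\Omega(|P'|)}$ subsets of $P'$ that pairwise differ in at least $|P'|/4$ points. If two of them had the same encoding, their costs would differ by at most $2c\varepsilon\,\mathrm{cost}(P',S)$ for every $S$. This contradicts Lemma 11. ∎

*Proof of Corollary 3.* The lower bound is Theorem 2 with $P=X$.

For the upper bound, let $Q\subseteq X\times\mathbb R^L$ be a set of size $h$ counted by $\dim_{X\times\mathbb R^L}(s,t,\gamma)$, in a ball of radius $D$. Apply Lemma 5, with $\gamma/12$, to the projections of $Q$ and of the ball on $X$. Take also a $(\gamma D/5)$-net of the projection of the ball on $\mathbb R^L$, of size at most $(15/\gamma)^L$.

The product of these two sets approximates every center of the ball, on $Q$, with error less than $\gamma D/2$. So the $2^h$ shattering centers have distinct approximations, and
$$h=O\big(\dim_X(s,t,\gamma/12)\log^2(2h/\gamma)+L\log(2/\gamma)\big).$$
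For $L=O(\log(k/\varepsilon))$ this gives $\Phi_{X\times\mathbb R^L}(k,12\varepsilon)=\tilde O(\Phi_X(k,\varepsilon))$. Apply Theorem 1 and rescale $\varepsilon$. ∎

## 7 Application of the Framework: New Coreset Bounds

A metric space has *pseudo-dimension* at most $V$ if there are no $V+1$ points $x_i$ and thresholds $\theta_i$ for which every set of indices has the form $\{i:d(x_i,c)\le\theta_i\}$. An $N$-point metric has pseudo-dimension at most $\log_2N$, and the real line at most $2$.

### 7.1 Minor-Excluded Graphs

If $X$ has pseudo-dimension at most $V$, all its local dimensions are at most $V$. Since $\gamma\le1/t$,
$$\Phi_X(k,\varepsilon)\le(V+1)\min(\varepsilon^{-1},k^{1/z})^{\max(z-2,0)}.$$

**Corollary 12.** *Edge-weighted $K_h$-minor-free graphs have $\varepsilon$-coresets of size $\tilde O\big(kh\varepsilon^{-2}\min(\varepsilon^{-1},k^{1/z})^{\max(z-2,0)}\big)$.*

*Proof.* We may assume $h\ge3$. The balls of a $K_h$-minor-free graph have VC-dimension at most $h-1$ [BT15]. The weighted case follows by perturbing to rational lengths and subdividing edges.

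We deduce that the pseudo-dimension is at most $h-1$; closely related bounds are in [LW24]. Suppose all index sets occur for points $x_i$ and thresholds $\theta_i$. Fix $T>\max_i\theta_i$, and attach to each $x_i$ a new leaf at distance $T-\theta_i$. The graph remains $K_h$-minor-free, and its balls of radius $T$ shatter the new leaves. So there are at most $h-1$ points. Now apply Theorem 1. ∎

### 7.2 Sums of Many Metrics

Let $X=X_1\times\dots\times X_r$ with $d(x,c)=\sum_jd(x_j,c_j)$, where each factor has pseudo-dimension at most $V$, and $V\ge2$.

**Lemma 13.** $\dim_X(s,t,\gamma)=\tilde O\big(\min\big(V\gamma^{-2},\ s+V\gamma^{-2}/t\big)\big)$, *independently of $r$.*

*Proof.* Rescale so that the ball of radius $1$ around $o$ shatters $Q$ with gap $\gamma$. Suppose $Q$ contains $N\ge2$ disjoint pairs $(x_i,x_i')$ with $d(x_i,x_i')\le\tau$. We show that $N=O(\tau V\gamma^{-2}\log N)$. This suffices, since we can take $N\ge(|Q|-1)/2$ with $\tau=2$, and $N\ge(|Q|-s)/2$ with $\tau=1/t$.

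Let $G_i(c)=d(x_i,c)-d(x_i',c)$. For any signs $\sigma_i$, some center $c$ of the ball has $\sigma_i(G_i(c)-\theta_{x_i}+\theta_{x'_i})\ge\gamma$ for all $i$. Averaging over uniform signs,
$$N\gamma\le\mathbb E\sup_{c:\,d(c,o)\le1}\ \sum_i\sigma_i\big(G_i(c)-G_i(o)\big).\tag{11}$$

Split $G_i(c)-G_i(o)=\sum_jg_{ij}(c_j)$ by factors. Put $r_{ij}=d(x_{ij},x'_{ij})$, $R_j=\sum_ir_{ij}$, and $|y|=d(y,o_j)$ for $y\in X_j$. Then $\sum_jR_j\le N\tau$. The triangle inequality gives $|g_{ij}(y)|\le2\min(r_{ij},|y|)$, and so $\sum_ig_{ij}(y)^2\le4|y|R_j$. Let
$$M_j=\sup_{y\ne o_j}\ |y|^{-1/2}\,\Big|\sum_i\sigma_ig_{ij}(y)\Big|.$$

If $|y|\ge R_j$ or $|y|\le R_j/N^2$, the expression under the supremum is at most $2\sqrt{R_j}$.

For the remaining $y$, each of the $2N$ distances to the points $x_{ij},x'_{ij}$ lies in a fixed interval of length $2R_j$. Place thresholds in these intervals at spacing $R_j/N^2$. By the Sauer–Shelah lemma they split the remaining $y$ into $N^{O(V)}$ classes. Within a class, $\sum_i\sigma_ig_{ij}(y)$ varies by at most $2R_j/N\le2\sqrt{|y|R_j}$.

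Represent each class by a point whose $|y|$ is at most twice the infimum over the class. Hoeffding's inequality and a union bound over the representatives give $\mathbb EM_j^2=O(R_jV\log N)$.

Since $\sum_j|c_j|\le1$, the Cauchy–Schwarz inequality bounds the right side of (11) by $(\sum_j\mathbb EM_j^2)^{1/2}=O(\sqrt{N\tau V\log N})$. ∎

**Corollary 14.** *For $k\ge2$ and $\varepsilon$ below a constant, the worst-case optimal coreset size over all such sums is given by (2).*

*Proof.* Put $T_1=\min(\varepsilon^{-1},k^{1/z})$ and $T_2=\min(\varepsilon^{-1},(k/V)^{1/(z+2)})$. By Lemma 13, each term of $\Phi_X$ is, up to logarithmic factors, at most
$$\min(Vt^z,k/t^2)+Vt^{z-1}\le V(T_2^z+T_1^{z-1}).$$
Theorem 1 gives the upper bound.

The class is closed under appending real coordinates. So by Theorem 2, the lower bound only requires shattered sets. Let $V'=\max(1,V-2)$ and
$$Z=\{0,\pm e_1,\dots,\pm e_{V'}\}\cup\{\pm1\}^{V'},$$
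with the $\ell_\infty$ distance. This space has at most $2^V$ points, so its pseudo-dimension is at most $V$. The distance from $\pm e_v$ to $y\in\{\pm1\}^{V'}$ takes one of two values. They differ by at least $1$, and which one occurs depends on whether $y_v$ has the same sign. Let $t$ be a positive integer.

*One tight group.* In $Z^t$, take the $V't$ points that equal some $e_v$ in one factor and $0$ in the others. They have diameter at most $2$, and the centers in $(\{\pm1\}^{V'})^t$ shatter them with gap $1$. The ball of radius $2t$ around the origin shows that $\dim(1,t,\frac1{2t})\ge V't$. Taking $t=\Theta(T_1)$ gives $\Phi=\Omega(VT_1^{z-1})$.

*Many singletons.* We may assume $T_2\ge1$, since otherwise the previous term dominates. Take $t=\Theta(T_2)$ with $t\le T_2$, and let $M$ be the largest odd integer at most $t^2$. Use one copy of $Z$ for each $\chi\in\{\pm1\}^M$. For $v\in[V']$ and $i\in[M]$, the point $(v,i)$ equals $\chi_ie_v$ in factor $\chi$.

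Given signs $\sigma_{vi}$, take the center whose factor $\chi$ has coordinates $y_v=\mathrm{sign}\sum_i\sigma_{vi}\chi_i$. Then $y_v=\chi_i$ in a fraction $(1+\sigma_{vi}q)/2$ of the factors, where $q\ge1/(2\sqrt M)$ is the probability that $M-1$ uniform signs sum to zero.

So the ball of radius $D=2^M$ around the origin shatters these $V'M\le k/t^z$ points with gap $D/(2t)$. Treating each point as its own group gives $\Phi=\Omega(VT_2^z)$. ∎

## 8 A Note on Euclidean Spaces

The Euclidean bounds are known [CLSS22, CLSSS22, HLW24, HHLX26]. We rederive them to show how the framework accounts for their shape.

**Upper bound.** Let the unit ball shatter $Q$ with gap $\gamma$. Split $Q$ into $O(\log(2/\gamma))$ parts, on each of which $\theta_x+\gamma\in(D'/2,D']$ for some $D'$. In one part, keep a point $x_0$ always below its threshold, so that all centers used are within $D'$ of $x_0$. Squared distances to the other points have gap at least $\gamma D'/2$.

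Now $\|x-c\|^2-\|x'-c\|^2$ equals $-2\langle x-x',c-x_0\rangle$ plus a constant. For $N$ disjoint pairs at distance at most $\tau$, the argument for (11) gives $N\gamma D'/2\le2D'\tau\sqrt N$. As in Lemma 13,
$$\dim(s,t,\gamma)=\tilde O\big(\min(\gamma^{-2},\ s+(t\gamma)^{-2})\big).$$
Each term of $\Phi$ is therefore $\tilde O(\min(t^z,k/t^2))$, and $\Phi=\tilde O(\min(\varepsilon^{-z},k^{z/(z+2)}))$.

**Lower bound.** Let $k\geq2$, $t=\lfloor\min(\varepsilon^{-1},k^{1/(z+2)})\rfloor$ and $\gamma=1/t$. Take the $t^2$ standard basis vectors and the centers with coordinates $\pm1/t$. The squared distances are $2\mp2/t$. Lemma 11 with $p=2$ gives a Euclidean instance that needs $\tilde\Omega(k\varepsilon^{-2}t^z)$ points.

**The parameters $s$ and $t$ are needed.** Take $t^2$ clients at mutual distance $1/t$. For each subset $A$ of them, add a facility at distance $1$ from $A$ and from the other facilities, and at distance $1+1/t$ from the remaining clients.

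As in Euclidean space, every local dimension at gap $\gamma$ is $O(\gamma^{-2})$. For $\gamma\le2/t$ this holds because the space has at most $2^{t^2+1}$ points. For larger $\gamma$, two clients or two facilities outside $Q$ cannot witness different subsets of $Q$, so $2^{|Q|}\le|Q|+2$.

Yet $\dim(1,t,\frac1{2t})\ge t^2$, so a suitable $t$ gives $\Phi=\Omega(\min(\varepsilon^{-z},k))$. With the extra coordinates, $k$-means at small $\varepsilon$ needs $\tilde\Omega(k^2\varepsilon^{-2})$ points here, against $\tilde O(k^{3/2}\varepsilon^{-2})$ in Euclidean space. The fat-shattering dimension alone does not determine the coreset size.

## Appendix A: A Coreset from an Approximate Centroid Set

All constants in this appendix are absolute. Let $\varepsilon\le1/3$ and $T=8z/\varepsilon$.

**Definition 2.** A set $\mathbb C$ is an *$\mathcal A$-approximate centroid set* if every solution $S$ has an $\tilde S\in\mathbb C^k$ such that
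$$|\mathrm{cost}(x,S)-\mathrm{cost}(x,\tilde S)|\le\varepsilon\big(\mathrm{cost}(x,S)+\mathrm{cost}(x,\mathcal A)\big)\tag{12}$$
for every client $x$ with $\min(d(x,S),d(x,\tilde S))\le T\,d(x,\mathcal A)$.

The definition in [CSS21] asks for the smaller error $\varepsilon/(z\log(z/\varepsilon))$, so it implies this one. Taking $S=\{x\}$ for each client shows that $\mathrm{cost}(P,\mathbb C)\le\varepsilon\,\mathrm{cost}(P,\mathcal A)$. Hence $|\mathbb C|>k$ whenever the approximation factor of $\mathcal A$ is below $1/\varepsilon$, and we assume this inequality.

**Proposition 15.** *With a budget $m$ of order (3), the algorithm of Section 4 returns a set $\Omega$ of size (3) such that, with probability at least $1-\pi$, every solution $S$ satisfies*
$$|\mathrm{cost}(\Omega,S)-\mathrm{cost}(P,S)|\le18\varepsilon\big(\mathrm{cost}(P,S)+\mathrm{cost}(P,\mathcal A)\big).$$

*Proof.* The number of rings is dominated by (3), which gives the size. Fix $S$ and $\tilde S$. Call $x$ *near* if $d(x,\tilde S)\le T\,d(x,\mathcal A)$. A client that is not near has $d(x,S)\ge\frac T2d(x,\mathcal A)$, since otherwise (12) would make it near.

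Let $U$ consist of the near outer clients and the main rings all of whose clients are near. Let $f=\mathrm{cost}(\cdot,\tilde S)\mathbf 1_U$. This function depends only on $\tilde S$.

**Concentration of $f$.** By (12), $d(x,\tilde S)\le2D_x$ on $U$. For a ring $R\subseteq U$, let $K=\max_{x\in R}d(x,\tilde S)$. Then $\mathrm{osc}_Rf\le2zr_RK^{z-1}$, and $K/r_R\le\min(T,12(kW)^{1/z})$ by Fact 6.

Put $\Gamma=\min(z/\varepsilon,k^{1/z})^{\max(z-2,0)}$. The quantity $r_R^{2-z}K^{2z-2}$ is at most $(2D_R)^z$ if $z\le2$. If $z\ge2$ it equals $K^z(K/r_R)^{z-2}\le2^{O(z)}\Gamma WD_R^z$. Fact 6 then gives $\|f\|^2\le2^{O(z)}\Gamma W^2$.

Apply Lemma 7 with a union bound over $\mathbb C^k$. With probability at least $1-\pi$, we have $|\mathrm{Err}(f)|\le\varepsilon W$ for all $S$.

**Rings outside $U$.** Let $\ell=\min_{x\in R}d(x,S)$. A main ring outside $U$ contains a client that is not near, so $\ell\ge(T/4-2)\rho_R\ge z\rho_R/\varepsilon$. Set $\ell'=\ell$ for such a ring, and $\ell'=\max(\ell,\Delta_i)$ for an inner ring. In both cases $\rho_R\le\varepsilon\ell'/z$. By convexity,
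$$\mathrm{osc}_R\,\mathrm{cost}(\cdot,S)\le(\ell'+2\rho_R)^z-\ell'^z\le(e^{2\varepsilon}-1)\ell'^z\le3\varepsilon\ell'^z.$$
These rings contribute error at most $3\varepsilon W$.

**Outer clients outside $U$.** Let $x\in C_i$ be one. Minkowski's inequality and $n_i^{1/z}r_x\ge1$ give
$$\mathrm{cost}(P,S)^{1/z}\ge n_i^{1/z}u_i-1\ge n_i^{1/z}\big(d(x,S)-2r_x\big)\ge n_i^{1/z}(1-4/T)\,d(x,S).$$
Hence $\mathrm{cost}(x,S)\le2W/n_i\le2\varepsilon Wr_x^z$. By Lemma 7 these clients contribute error at most $4\varepsilon W$.

**Conclusion.** Let $E=|\mathrm{cost}(\Omega,S)-\mathrm{cost}(P,S)|$. By (12), replacing $S$ by $\tilde S$ on $U$ changes the error by at most $\varepsilon(W+\mathrm{cost}(\Omega,S)+\mathrm{cost}(\Omega,\mathcal A))$. By (4), $\mathrm{cost}(\Omega,\mathcal A)\le3$, so this change is at most $\varepsilon(4W+E)$. Altogether $E\le12\varepsilon W+\varepsilon E$, and therefore $E\le18\varepsilon W$. ∎
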